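\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\hatG}{\widehat G}
\newcommand{\N}{\mathcal N}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}

\title{Inferential models for censored data without Wilks's theorem: a sharp complexity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With right-censored data, the relative likelihood can be calibrated by simulating censoring times from their Kaplan--Meier estimate. The existing justification for this rests on a chi-square limit. We show that no limit law is needed. For any event-time model whose bracketing complexity is $o(n^{1/2})$, observed up to a fixed horizon, the plug-in plausibility contour agrees asymptotically with that of an oracle who knows the censoring distribution. This covers every model with a finite bracketing entropy integral, including mixture, change-point and shape-constrained models, and every feature of the parameter. The same models admit an inferential model that is exactly valid at each sample size and also agrees with the oracle. The threshold is sharp. At complexity of order $n^{1/2}$, plug-in coverage can be arbitrarily close to zero, and agreement with the oracle can be impossible for every valid method. A companion result treats covariate-dependent censoring.

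\smallskip
\emph{Keywords and phrases:} Bracketing entropy; coupling; Kaplan--Meier estimator; non-regular model; relative likelihood.
\end{abstract}

\section{Introduction}

In a time-to-event study, unit $i$ has an event time $X_i$ and a censoring time $C_i$, and only the earlier one is seen. The data are $Y=(Y_1,\ldots,Y_n)$, where
\[
Y_i=(T_i,D_i),\qquad T_i=\min(X_i,C_i),\qquad D_i=1(X_i\le C_i).
\]
Under random censoring the $2n$ times are independent, with $X_i\sim F_\theta$ and $C_i\sim G$. The likelihood
\[
L_y(\theta)=\prod_{i=1}^n f_\theta(t_i)^{d_i}\bar F_\theta(t_i)^{1-d_i},\qquad\theta\in\Theta,
\]
is free of $G$, but its sampling distribution is not.

An oracle who knew $G$ could simulate the distribution of the relative likelihood and obtain exactly valid inference in any model, however irregular. \citet{CM} proposed running this simulation with the Kaplan--Meier estimate $\hatG$ in place of $G$. Their argument for asymptotic validity is that the true and simulated likelihood ratio statistics share a chi-square limit. That confines the guarantee to models in which simulation is, to first order, unnecessary. They also suggested that more should be true, because the distribution of the relative likelihood appears to depend very little on $G$. They left open finite-sample validity and censoring that depends on covariates.

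In this paper we prove that the insensitivity to $G$ is a general property of likelihood ratios, governed by the size of the model and not by its regularity. Size is measured by the bracketing complexity $k_n$ familiar from rates of convergence. It is of order $d\log n$ for typical $d$-parameter models and $n^{1/3}$ for monotone hazards. If $k_n=o(n^{1/2})$, the plug-in reproduces the oracle, and so does an exactly valid modification of it. Both conclusions can fail when $k_n=O(n^{1/2})$.

Resampling censoring times from $\hatG$ goes back to \citet{Efron}, and \citet{Hjort} studies bootstraps for smooth parametric hazards. Inverting tests with a plugged-in nuisance parameter is the hybrid resampling of \citet{CL}. In non-regular problems, bootstrap proofs usually identify a limit law for the model at hand \citep[e.g.,][]{XSY,GKV}, and general analyses work in a limit experiment \citep{Beran,DW,Tuv}. The finite-sample bounds of \citet{SZ} use a quadratic approximation to the log-likelihood. Universal inference \citep{WRB} and its refinement by \citet{PR} are valid without regularity, but they split the sample and do not reproduce the oracle's regions. Our argument uses no limit experiment, expansion or sample splitting.

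Section~\ref{S:back} gives background. Section~\ref{S:main} presents the construction and the theorems, Section~\ref{S:ex} gives examples, and Section~\ref{S:conc} concludes. Proofs are in the appendices.

\section{Background}\label{S:back}

\subsection{Generalized inferential models}

Let $\psi=\Psi(\theta)$ be the feature of interest, where $\Psi$ is any map, and put $\Theta_\psi=\Psi^{-1}(\psi)$. A consonant inferential model \citep{ML} is specified by a contour $\psi\mapsto p_y(\psi)$, and the plausibility of a hypothesis is the supremum of the contour over it. The model is \emph{valid} if
\begin{equation}\label{eq:valid}
\prob_{\theta,G}\{p_Y(\Psi(\theta))\le\alpha\}\le\alpha\qquad\text{for all }\alpha\in[0,1],\ \theta,\ G.
\end{equation}
In that case $\{\psi:p_y(\psi)>\alpha\}$ is a $100(1-\alpha)\%$ confidence region.

The generalized construction \citep{M15,M18,M25} uses the relative profile likelihood and its distribution function,
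\[
R_y(\psi)=\frac{\sup_{\vartheta\in\Theta_\psi}L_y(\vartheta)}{\sup_{\vartheta\in\Theta}L_y(\vartheta)},
\qquad
H_{\theta,G}(r)=\prob_{\theta,G}\{R_Y(\Psi(\theta))\le r\}.
\]
The \emph{oracle contour} is $\sup_{\vartheta\in\Theta_\psi}H_{\vartheta,G}(R_y(\psi))$. It is valid by the probability integral transform. We assume throughout that suprema of the likelihood are attained at measurable estimators. Other suprema are handled by outer expectation.

\subsection{Model complexity}

The study ends at a finite time $\tau$, so all censoring distributions live on $[0,\tau]$. A unit reaches the end with probability
\[
s(\theta,G)=\bar F_\theta(\tau)\,G(\{\tau\}).
\]
The set $\Theta$ is arbitrary and each $F_\vartheta$ is absolutely continuous, with hazard $\lambda_\vartheta$. Set $f_\vartheta(\tau)=\bar F_\vartheta(\tau)$. Then $f_\vartheta$ is the density of $\min(X,\tau)$ with respect to $\mu$, Lebesgue measure on $[0,\tau)$ plus a unit mass at $\tau$. Write $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2d\mu$ for the squared Hellinger distance.

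Let $\N(u)$ be the least number of pointwise brackets of Hellinger size at most $u$ that cover $\{f_\vartheta:\vartheta\in\Theta\}$. Define
\[
J(\delta)=\int_0^\delta\sqrt{1+\log\N(u)}\,du,
\qquad
k_n=\inf\bigl\{k\ge\max(1,\log n):J(\sqrt{k/n})\le k/\sqrt n\bigr\}.
\]
We call $k_n$ the \emph{complexity}. It does not involve $G$, and $\delta_n=\sqrt{k_n/n}$ is the usual bound on the Hellinger rate of the maximum likelihood estimator. A finite model has $k_n\le\max(\log n,1+\log|\Theta|)$. For a fixed model,
\[
J(1)<\infty\quad\Longrightarrow\quad k_n=o(n^{1/2}),
\]
because $J(a^{1/2}n^{-1/4})\to0$ for every $a>0$.

\section{Inferential models without a limit law}\label{S:main}

\subsection{Construction}

For $\eta\in\mathbb R$ and a censoring distribution $G'$, define
\[
p^\eta_y(\psi;G')=\sup_{\vartheta\in\Theta_\psi}H_{\vartheta,G'}\bigl(e^\eta R_y(\psi)\bigr).
\]
Let $\hatG$ be the Kaplan--Meier estimate of $G$ on $[0,\tau)$, with the remaining mass placed at $\tau$. The oracle contour is $p^0_y(\cdot\,;G)$, and the Cahoon--Martin contour is $p^0_y(\cdot\,;\hatG)$ with $\Psi$ the identity. Nuisance parameters inside $\Theta$ are maximized over, since plugging those in can fail at singular points \citep{DW}.

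We call $\eta$ the \emph{tolerance}. It adds no computation. Taking $\eta=0.01$, say, means that a simulated relative likelihood within about $1\%$ of the observed one is counted as a tie. Section~\ref{SS:tol} shows that some tolerance is needed at this level of generality.

For exact validity we use the device of \citet{BB}. Let $\hat s$ be the fraction of units with $T_i=\tau$, and let $\|\cdot\|$ be the supremum norm on distribution functions. For $\beta\in(0,1)$, put
\[
\bar p_y(\psi)=\min\Bigl\{1,\ \beta+\sup_{G'\in\mathcal G}p^0_y(\psi;G')\Bigr\},
\qquad
\mathcal G=\Bigl\{G':\|G'-\hatG\|\le\frac{7}{\hat s\sqrt{n\beta}}\Bigr\},
\]
where the radius is infinite if $\hat s=0$.

\subsection{Validity properties}

Below, $c$ denotes an absolute constant whose value may change between appearances. The bounds hold at each $n$, so $\Theta$, $G$ and $\tau$ may all depend on $n$.

\begin{thm}\label{T:couple}
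Let $s=s(\theta,G)>0$, $\psi=\Psi(\theta)$ and $\|G'-G\|\le x$. There is a coupling of $Y\sim\prob_{\theta,G}$ and $Y'\sim\prob_{\theta,G'}$ such that, for all $\eta\in(0,1]$,
\begin{equation}\label{eq:couple}
\prob\{|\log R_Y(\psi)-\log R_{Y'}(\psi)|>\eta\}\le\Delta,
\end{equation}
where $\Delta=c\,k_nx/(s^2\eta^2)+8e^{-2nx^2}$. Consequently, for all $r$,
\begin{equation}\label{eq:levy}
H_{\theta,G}(e^{-\eta}r)-\Delta\le H_{\theta,G'}(r)\le H_{\theta,G}(e^\eta r)+\Delta.
\end{equation}
\end{thm}

\begin{proof} See Appendix~\ref{A:couple}. \end{proof}

The laws of $Y$ and $Y'$ themselves need not be close. Indeed, $\hatG$ is discrete, so $\prob_{\theta,G}$ is not contiguous to $\prob_{\theta,\hatG}$ when $G$ has a continuous part. The proof uses instead that the likelihood sees only the failure times and the size of the risk set. The samples are coupled so that each, after a random fraction of order $x$ is deleted, fits inside the other. Random deletion barely lowers the maximized likelihood ratio. Nor does the small amount of exposure added afterwards, because the maximizer has not seen its outcome.

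Now fix $s>0$ with $s\le s(\theta,G)$ at the true $(\theta,G)$, and set
\[
\eta_n=\Bigl(\frac{k_n}{s^3\sqrt n}\Bigr)^{1/4},
\qquad
\mathcal V=\{\psi:s(\vartheta,G)\ge s\text{ for all }\vartheta\in\Theta_\psi\}.
\]
For fixed $s$, we have $\eta_n\to0$ exactly when $k_n=o(n^{1/2})$. If $\inf_\vartheta\bar F_\vartheta(\tau)>0$, then $s$ can be chosen so that $\mathcal V$ contains every $\psi$.

\begin{thm}\label{T:plug}
Suppose that $\eta_n<1$.

(a) With probability at least $1-12\eta_n^2$, simultaneously for all $\psi\in\mathcal V$ and $\eta\in\mathbb R$,
\[
p_Y^{\eta-\eta_n}(\psi;G)-c\eta_n\le p^\eta_Y(\psi;\hatG)\le p_Y^{\eta+\eta_n}(\psi;G)+c\eta_n.
\]

(b) For all $\eta\ge\eta_n$ and $\alpha\in[0,1]$,
\[
\prob_{\theta,G}\{p^\eta_Y(\Psi(\theta);\hatG)\le\alpha\}\le\alpha+c\eta_n.
\]
\end{thm}

\begin{proof} See Appendix~\ref{A:plug}. \end{proof}

Part (a) holds at false values of $\psi$ as well as the true one. So the plug-in region lies between two oracle regions, whose levels and log-likelihood cutoffs are perturbed by $O(\eta_n)$.

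The tolerance can be dropped when the statistic does not concentrate on short intervals. Let $\Psi$ be the identity and put $\omega_n=\sup_t\prob_{\theta,G}\{|\log R_Y(\theta)-t|\le\eta_n\}$. On the event in (a), $|p^0_Y(\theta;\hatG)-p^0_Y(\theta;G)|\le\omega_n+c\eta_n$. Also, $H_{\theta,G}$ has no jump larger than $\omega_n$. Hence
\[
\sup_{\alpha\in[0,1]}\bigl|\prob_{\theta,G}\{p^0_Y(\theta;\hatG)\le\alpha\}-\alpha\bigr|\le 2\omega_n+c\eta_n.
\]
This gives the conclusion of Theorem~1 in \citet{CM} whenever $\eta_n$ and $\omega_n$ vanish. A chi-square limit is only one of many ways for $\omega_n$ to vanish.

\begin{thm}\label{T:exact}
(a) The contour $\bar p$ satisfies \eqref{eq:valid} for every model and every $n$.

(b) If $\eta_n^2\le\beta<1$, then with probability at least $1-5\beta$, for all $\psi\in\mathcal V$,
\[
p^0_Y(\psi;G)\le\bar p_Y(\psi)\le p^{\eta_n}_Y(\psi;G)+c(\eta_n+\beta).
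\]
\end{thm}

\begin{proof} See Appendix~\ref{A:plug}. \end{proof}

Part (a) is the Berger--Boos argument. The new content is (b): maximizing over an infinite-dimensional band costs nothing asymptotically. If $s$ is fixed and $k_n=o(n^{1/2})$, the choice $\beta=(k_n/\sqrt n)^{1/4}$ works for large $n$ and requires no knowledge of $G$.

\subsection{Sharpness}

The condition $k_n=o(n^{1/2})$ cannot be weakened to $k_n=O(n^{1/2})$, even if the tolerance is allowed to grow like $\sqrt n$.

\begin{thm}\label{T:sharp}
Let $\gamma\in(0,1/2)$ and let $\Psi$ be the identity. There exist a fixed exponential $F_\theta$, a fixed finitely supported $G$ with $s(\theta,G)>0$, finite models $\Theta_n\ni\theta$ with $k_n=O(n^{1/2})$, and distributions $G_n$ with $\|G_n-G\|=O(n^{-1/2})$, such that the following hold for any sequence $\eta\in[0,\sqrt n]$.

(a) For all large $n$, $\prob_{\theta,G}\{p^\eta_Y(\theta;\hatG)\le\gamma\}\ge1-\gamma$.

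(b) If $\tilde p_n$ are any statistics with $\limsup_n\prob_{\theta,G}(\tilde p_n\le1/2)\le1/2$, then
\[
\liminf_n\prob_{\theta,G_n}\{\tilde p_n>1/2\ \text{ and }\ p^\eta_Y(\theta;G_n)\le\gamma\}>0.
\]
\end{thm}

\begin{proof} See Appendix~\ref{A:sharp}. \end{proof}

By (a), a nominal $99\%$ plug-in region can have coverage at most $1\%$. By (b), any method that is valid under $G$ fails to reproduce the oracle under $G_n$.

\subsection{Covariate-dependent censoring}

Suppose now that the units are independent and have fixed covariates. Unit $i$ has event hazard $\exp\phi_\vartheta(i,t)$ and, independently of its event time, a censoring time with its own distribution $G_i$. Define $k_n$ as before, with $\N(u)$ the bracketing number of $\{\phi_\vartheta\}$ in the norm $\|w\|_n^2=n^{-1}\sum_i\int_0^\tau w(i,t)^2dt$.

\begin{thm}\label{T:cov}
Suppose that $|\phi_\vartheta|\le B$ for all $\vartheta$, that $G_i(\{\tau\})\ge1/B$, and that $G_i(t)-G_i(u)\ge(t-u)/B$ for $0\le u<t<\tau$. Let $G'=(G'_1,\ldots,G'_n)$ satisfy $\max_i\|G_i'-G_i\|\le x$. Then \eqref{eq:couple} and \eqref{eq:levy} hold for every $\theta$ and $\eta\in(0,1]$, with
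\[
\Delta=c_{B,\tau}\,(k_nx/\eta^2)^{1/3}.
\]
\end{thm}

\begin{proof} See Appendix~\ref{A:cov}. \end{proof}

Since \eqref{eq:levy} is uniform in $G'$ and $\theta$, it applies to estimates $\hatG_i$ computed from the same data. The plug-in therefore agrees with the oracle, and is asymptotically valid for every fixed $\eta>0$, as soon as
\begin{equation}\label{eq:product}
k_n\max_i\|\hatG_i-G_i\|\to0\quad\text{in probability}.
\end{equation}

\section{Examples}\label{S:ex}

In this section $\tau$ and $G$ are fixed, with $G(\{\tau\})>0$. When hazards are bounded, a hazard bracket $[\lambda_1,\lambda_2]$ gives the density bracket $[\lambda_1e^{-\int\lambda_2},\lambda_2e^{-\int\lambda_1}]$, and likewise for the mass at $\tau$. Its Hellinger size is $O(\|\sqrt{\lambda_2}-\sqrt{\lambda_1}\|_2)$.

\subsection{Change points and mixtures}

Consider bounded piecewise constant hazards with $m\le n$ unknown change points. Rounding the levels and locations to a grid gives $\log\N(u)=O(m\log(2m/u))$ for $u\le1$, so $k_n=O(m\log n)$.

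The same bound holds for mixtures of $m$ Weibull or log-normal components with parameters in a compact set, with or without a cure fraction. These densities are Lipschitz in the parameters with an integrable Lipschitz function, and an $L_1$ bracket of size $u^2$ has Hellinger size at most $u$.

So $\eta_n\to0$ whenever $m=o(\sqrt n/\log n)$. The true parameter may have coinciding components, zero weights or absent change points, and $\Psi$ may be the number of components.

For bounded log-linear hazards with an unknown threshold in one of a fixed number of bounded covariates, $k_n=O(\log n)$. By \eqref{eq:product}, the conditional censoring distributions then need only be estimated with error $o_P(1/\log n)$.

\subsection{Nonparametric hazards}

Bounded monotone or bathtub-shaped hazards have $\log\N(u)=O(1/u)$ \citep[Theorem~2.7.5]{VW}, so $k_n=O(n^{1/3})$. If $\sqrt\lambda$ ranges over a H\"older ball of order $a>1/2$, then $k_n=O(n^{1/(2a+1)})$ \citep[Corollary~2.7.2]{VW}. In both cases $\eta_n\to0$. The theorems then apply to the hazard at a point, to a quantile, and to a test of exponentiality, without deriving any of their null distributions.

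\subsection{The need for a tolerance}\label{SS:tol}

Let $\tau=2$ and let $G$ put mass $1/2$ at each of $1/2$ and $2$. Take a two-point model, with true hazard $1(t>1)$ and alternative hazard $1(t>1+1/n)$. Let $M$ be the number at risk at time $1$. With probability tending to $e^{-1/2}$, no failure is seen in $(1,1+1/n]$, and then $R_Y(\theta)=e^{-M/n}$. Otherwise $R_Y(\theta)=1$.

The simulated copy of $M$ is binomial with mean $M$, so it is at least $M$ with probability tending to $1/2$. On the first event, therefore, $p^0_Y(\theta;\hatG)\to e^{-1/2}/2<0.31$. That event has limiting probability above $0.60$. So Theorem~\ref{T:plug}(b) is false with $\eta=0$.

\section{Conclusion}\label{S:conc}

An unknown censoring distribution is asymptotically costless for calibrating the relative likelihood in every model of complexity $o(n^{1/2})$, and this threshold is sharp. The threshold concerns the worst case over models, so particular larger models may still behave well.

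The results have some limits. The constants and the exponent in $\eta_n$ have not been optimized, and they do not certify the plug-in in small samples. The contour $\bar p$ is valid there, but we give no efficient algorithm for its supremum. Finally, some units must be followed to the horizon. This can be arranged by truncating follow-up, and the proportion $s$ may tend to zero provided that $s^3\sqrt n/k_n\to\infty$. Models whose information lies further out in the tail are not covered.

\appendix

\section{Preliminaries}

We use two results from empirical process theory. Note first that $J(r)/r$ is non-increasing, so $J(r)\le\sqrt n\,r\delta_n$ for $r\ge\delta_n$.

The first is Theorem~1 of \citet{WS}. There are absolute constants $c_1,\ldots,c_4>0$ with the following property. Suppose a class of densities has Hellinger bracketing numbers at most $\N$, and
\[
\int_{r^2/2^8}^{\sqrt2r}\sqrt{\log\N(u/c_3)}\,du\le c_4\sqrt n\,r^2 .
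\]
Then, except with probability $4e^{-c_2nr^2}$, every member at distance at least $r$ from the true density has likelihood ratio below $e^{-c_1nr^2}$ on an iid sample of size $n$.

The second is Lemma~3.4.2 of \citet{VW}. Consider iid data and functions bounded by $b$, with $L_2$ norms below $r$ and $L_2$ bracketing integral $\tilde J$ on $(0,r)$, defined like $J$. Then the expected supremum of the absolute centered sums is at most $c(\sqrt n\tilde J+b\tilde J^2/r^2)$. In particular, let $r\ge\delta_n$. If the functions are bounded by $c$, have norms at most $cr$, and are covered by $\N(u)$ brackets of size $cu$ for each $u$, then
\begin{equation}\label{eq:max}
\E\sup_g\Bigl|\sum_i\{g(Y_i)-\E g(Y_i)\}\Bigr|\le c\,nr\delta_n.
\end{equation}

Let $h_G$ be the Hellinger distance between laws of one censored observation. Censoring is a Markov kernel, so it maps brackets to brackets without increasing their Hellinger size. Considering only units with $C=\tau$ gives
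\begin{equation}\label{eq:hG}
h_G^2\ge G(\{\tau\})\,h^2.
\end{equation}
Write $\ell_\vartheta(Y_i)$ for the likelihood ratio of $\vartheta$ to $\theta$ from unit $i$, and put $\chi(v)=\max\{-1,\min(\log v,1)\}$.

\begin{lem}\label{L:mle}
Let $\theta\in A\subseteq\Theta$, let $\hat\vartheta$ maximize $L_Y$ over $A$, and put $\xi_i=\chi(\ell_{\hat\vartheta}(Y_i))$. For every $G$,
\[
\E_{\theta,G}\Bigl\{nh_G^2(\hat\vartheta,\theta)+\Bigl(\sum_i\xi_i\Bigr)_++\sum_i\xi_i^2\Bigr\}\le ck_n.
\]
\end{lem}

\begin{proof}
Let $r$ be a large absolute multiple of $\delta_n$. Then the Wong--Shen condition holds. Since $L_Y(\hat\vartheta)\ge L_Y(\theta)$ and $k_n\ge\log n$, we get $\prob\{h_G(\hat\vartheta,\theta)\ge r\}\le4/n$. The quantity in braces is at most $4n$, so this event contributes at most $16$.

Now restrict to $h_G(\vartheta,\theta)<r$. The function $\chi$ is monotone, is $4$-Lipschitz in $\sqrt v$, and satisfies $\chi(v)\le v-1$. Hence $\E\chi(\ell_\vartheta)\le0$ and $\E\chi(\ell_\vartheta)^2\le16r^2$. Moreover, each of the classes $\{\chi(\ell_\vartheta)\}$ and $\{\chi(\ell_\vartheta)^2\}$ is covered by $\N(u)$ brackets of $L_2$ size $8u$. Applying \eqref{eq:max} to both classes completes the proof.
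\end{proof}

\begin{lem}\label{L:km}
Let $s=s(\theta,G)$. If $s>0$ and $0<u<1$, then
\[
\prob_{\theta,G}\bigl(\|\hatG-G\|>u\ \text{ or }\ |\hat s-s|>s/2\bigr)\le12/(ns^2u^2).
\]
For every $\theta$ and $G$, $\prob_{\theta,G}(G\notin\mathcal G)\le\beta$.
\end{lem}

\begin{proof}
Let $V(t)$ be the number at risk, $\bar G=1-G$, and $\varrho=(1-\hatG)/\bar G$. Let $M$ be the compensated count of censorings, so that $d\langle M\rangle(v)=V(v)\bar G(v)\bar G(v-)^{-2}dG(v)$. For $t<\tau$ with $V(t)>0$, the Duhamel identity \citep[Section~IV.3]{ABGK} reads
\[
\varrho(t)=1-\int_{[0,t]}\varrho(v-)\frac{\bar G(v-)}{\bar G(v)}\frac{dM(v)}{V(v)}.
\]
Insert the predictable indicator of $\{\varrho(v-)\le2,\ V(v)\ge ns/2\}$ into the integral. The resulting martingale has variance at most $8(ns)^{-1}\int_{[0,\tau)}dG/\bar G\le8/(ns^2)$. If it stays in $[-u,u]$ and $\hat s\ge s/2$, then the indicator never vanishes, and $\|\hatG-G\|\le u$. Doob's inequality and $\prob(|\hat s-s|>s/2)\le4/(ns)$ give the first claim.

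The second claim is trivial if $s=0$. Otherwise put $u=7/(2s\sqrt{n\beta})$. If $u<1$, the first claim bounds the probability by $48\beta/49$. If $u\ge1$, then $G\notin\mathcal G$ requires a radius below $1$, and hence $\hat s-s>7/(2\sqrt{n\beta})$. By Chebyshev's inequality this has probability at most $\beta/49$.
\end{proof}

\section{Proof of Theorem~\ref{T:couple}}\label{A:couple}

We may assume that $nx^2\ge1$ and $x\le s/12$, since otherwise $\Delta\ge1$. Put $\eps=6x/s\le1/2$ and $m=\lceil2n\eps\rceil\le3n\eps$. Note that $s(\theta,G')\ge s/2$.

We use Watanabe's theorem \citep[Chapter~II]{Bre}: counting processes that have no common jumps and have deterministic intensities in a given filtration are independent Poisson processes, independent of the initial $\sigma$-field. Driving two processes by shared Poisson points is a standard device \citep[e.g.,][]{BM}.

\medskip\noindent\emph{Step 1: the coupling.}
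Take two cohorts of $n$ units. At time zero, draw their censoring times independently from $G$ and $G'$, and mark each unit independently with probability $\eps$. Independently, let $\Pi_1,\ldots,\Pi_{2n}$ be independent Poisson processes on $[0,\tau]$ with intensity $\lambda_\theta$. In each cohort, the units at risk form a queue, with unmarked units first and otherwise in order of index. The unit in position $j$ fails at time $t$ if $\Pi_j$ has a point at $t$. Let $Y$ and $Y'$ be the resulting data.

Give each unit the process that follows the $\Pi_j$ of its current position while it is at risk, and a private Poisson process of intensity $\lambda_\theta$ afterwards. Positions are predictable, so Watanabe's theorem applies within each cohort. Thus $Y\sim\prob_{\theta,G}$ and $Y'\sim\prob_{\theta,G'}$, and each is independent of its own marks.

Let $Y_0$ be $Y$ with the marked units censored at time zero. It is a sample with censoring distribution $G_0$, where $1-G_0=(1-\eps)(1-G)$. Define $Y_0'$ similarly. Let $V,V',V_0,V_0'$ be the numbers at risk in the four samples.

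On $(0,\tau]$, the functions $S=\E V/n$ and $S'=\E V'/n$ are at least $s/2$ and differ by at most $x$. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Mas}, each of the four counts stays within $nx$ of its mean except with probability $2e^{-2nx^2}$. Let $\Omega$ be the event that all four do. On $\Omega$, both $|V'-V_0-n\eps S|$ and $|V-V_0'-n\eps S'|$ are at most $3nx$. Therefore
\begin{equation}\label{eq:nest}
0\le V'-V_0\le m\quad\text{and}\quad0\le V-V_0'\le m\quad\text{on }(0,\tau].
\end{equation}

Fix $A\ni\theta$ and write $W(y)=\sup_{\vartheta\in A}L_y(\vartheta)/L_y(\theta)$.

\medskip\noindent\emph{Step 2: deleting the marked units.}
Let $\hat\vartheta$ and $\xi_i$ be as in Lemma~\ref{L:mle}. Then
\[
\log W(Y)-\log W(Y_0)\le\sum_{i\text{ marked}}\log\ell_{\hat\vartheta}(Y_i).
\]
Given $Y$, some unit with $\xi_i=1$ is marked with probability at most $\eps\sum_i\xi_i^2$. If none is, the right side is at most $\sum_{i\text{ marked}}\xi_i$. Given $Y$, this last sum has mean $\eps\sum_i\xi_i$ and variance at most $\eps\sum_i\xi_i^2$. Use Markov's inequality for the event that the mean exceeds $\eta/8$, and Chebyshev's inequality otherwise. By Lemma~\ref{L:mle},
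\begin{equation}\label{eq:del}
\prob\{W(Y_0)<e^{-\eta/4}W(Y)\}\le c\eps k_n/\eta^2.
\end{equation}

\medskip\noindent\emph{Step 3: adding fresh exposure.}
Let $\HH$ be generated by $Y_0$ and all censoring times and marks. Let $\vartheta$ maximize $L_{Y_0}$ over $A$, so that $\vartheta$ is $\HH$-measurable. We claim that
\begin{equation}\label{eq:ext}
\prob\{\Omega,\ W(Y')<e^{-\eta/4}W(Y_0)\mid\HH\}\le\frac{c\,m\,h^2(f_\vartheta,f_\theta)}{\bar F_\theta(\tau)\eta^2}.
\end{equation}
This is trivial if $h^2>\bar F_\theta(\tau)/4$. Otherwise $\bar F_\vartheta(\tau)\ge\bar F_\theta(\tau)/4$. Differentiating $(\bar F_\vartheta\bar F_\theta)^{1/2}$ gives the identity
\[
h^2=\int_0^\tau(\sqrt{\lambda_\vartheta}-\sqrt{\lambda_\theta})^2(\bar F_\vartheta\bar F_\theta)^{1/2}dt.
\]
So $\kappa=\int_0^\tau(\sqrt{\lambda_\vartheta}-\sqrt{\lambda_\theta})^2dt$ is at most $2h^2/\bar F_\theta(\tau)$.

Define $\tilde\Pi_j(dt)=\Pi_{V_0(t)+j}(dt)$ for $j\le n$. Given the censoring times and marks, apply Watanabe's theorem to these processes together with those of the unmarked units of the first cohort. It follows that, given $\HH$, the $\tilde\Pi_j$ are independent Poisson processes with intensity $\lambda_\theta$. The points in positions up to $V_0(t)$ are determined by $\HH$. Hence $U=\min\{(V'-V_0)_+,m\}$ is predictable in the filtration generated by $\HH$ and the $\tilde\Pi_j$. Put
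\[
Q=\prod_{j}\ \prod_{t\in\tilde\Pi_j:\ j\le U(t)}\frac{\lambda_\vartheta(t)}{\lambda_\theta(t)}
\ \cdot\ \exp\Bigl\{-\int_0^\tau U(\lambda_\vartheta-\lambda_\theta)\,dt\Bigr\}.
\]
On $\Omega$, by \eqref{eq:nest}, $V'=V_0+U$, and the failure times of $Y'$ are those of $Y_0$ together with the points in this product. Evaluating the likelihood of $Y'$ at $\vartheta$ gives $W(Y')\ge W(Y_0)Q$.

Since $Q$ is a likelihood ratio, $\E(Q\mid\HH)\le1$. Also,
\[
Q^{1/2}\exp\Bigl\{\frac12\int_0^\tau U(\sqrt{\lambda_\vartheta}-\sqrt{\lambda_\theta})^2dt\Bigr\}
\]
is the likelihood ratio for changing the intensity to $\sqrt{\lambda_\vartheta\lambda_\theta}$ in positions $j\le U(t)$. That intensity is integrable and vanishes where $\lambda_\theta$ does, so this ratio has conditional mean one. Thus $\E(Q^{1/2}\mid\HH)\ge e^{-m\kappa/2}$, and
\[
\E\{(Q^{1/2}-1)^2\mid\HH\}\le2-2e^{-m\kappa/2}\le m\kappa.
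\]
Markov's inequality now gives \eqref{eq:ext}. By \eqref{eq:hG} and Lemma~\ref{L:mle}, both applied with $G_0$, the right side of \eqref{eq:ext} has expectation at most $c\eps k_n/(s\eta^2)$.

\medskip\noindent\emph{Step 4: conclusion.}
Combining this with \eqref{eq:del} gives
\[
\prob\{\Omega,\ W(Y')<e^{-\eta/2}W(Y)\}\le ck_nx/(s^2\eta^2).
\]
The construction and \eqref{eq:nest} are symmetric, so the same bound holds with $Y$ and $Y'$ exchanged. Finally, $R_y(\psi)$ is the ratio of the values of $W(y)$ for $A=\Theta_\psi$ and $A=\Theta$. A union bound gives \eqref{eq:couple}, and \eqref{eq:levy} follows. \qed

\section{Proofs of Theorems~\ref{T:plug} and \ref{T:exact}}\label{A:plug}

For Theorem~\ref{T:plug}, take $x=1/(\eta_ns\sqrt n)=\eta_n^3s^2/k_n<1$. By Lemma~\ref{L:km}, $\|\hatG-G\|\le x$ with probability at least $1-12\eta_n^2$. For every $\vartheta$ with $s(\vartheta,G)\ge s$, Theorem~\ref{T:couple} with tolerance $\eta_n$ gives
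\[
\Delta\le c\eta_n+8e^{-2/\eta_n^2}\le c\eta_n.
\]
Inequality \eqref{eq:levy} is deterministic and holds for all $r$ and all $G'$ within $x$ of $G$. So we may substitute $G'=\hatG$ and $r=e^\eta R_Y(\psi)$. Taking suprema over $\Theta_\psi$ proves (a).

Using only the true $\theta$, on the same event and for $\eta\ge\eta_n$,
\[
p^\eta_Y(\Psi(\theta);\hatG)\ge H_{\theta,G}(R_Y(\Psi(\theta)))-c\eta_n.
\]
The first term on the right is stochastically no smaller than a uniform variable. This proves (b).

For Theorem~\ref{T:exact}(a), let $\beta\le\alpha<1$, the other cases being trivial. If $\bar p_Y(\Psi(\theta))\le\alpha$, then either $G\notin\mathcal G$ or the oracle contour is at most $\alpha-\beta$. These events have probabilities at most $\beta$ and $\alpha-\beta$.

For (b), we have $G\in\mathcal G$ and $\hat s\ge s/2$ except with probability $\beta+4/(ns)\le5\beta$. The lower bound is then immediate. Moreover, all of $\mathcal G$ lies within $x=28/(s\sqrt{n\beta})$ of $G$. With this $x$ and tolerance $\eta_n$,
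\[
\Delta\le c\eta_n^2/\sqrt\beta+8e^{-2/\beta}\le c(\eta_n+\beta),
\]
and \eqref{eq:levy} gives the upper bound. \qed

\section{Proof of Theorem~\ref{T:sharp}}\label{A:sharp}

Simulated failure counts are more variable than real ones, because they also carry the error in $\hatG$. We use random coding to build a model whose likelihood detects this. Put $\zeta=\gamma^2/14$.

\medskip\noindent\emph{Step 1: the distributions.}
Let $F_\theta$ have constant hazard $\lambda=\log2$, and let $\tau=\nu+1$ for an integer $\nu$. Let $G$ live on $\{1,\ldots,\nu+1\}$, with $\prob(C>j\mid C\ge j)=q$ for $j\le\nu$. Obtain $G_n$ by changing the first of these probabilities to $q(1+a/\sqrt n)$. The laws $\prob_{\theta,G}$ and $\prob_{\theta,G_n}$ are mutually contiguous, since only one Bernoulli parameter moves, by $O(n^{-1/2})$.

Consider three samples: $Y\sim\prob_{\theta,G}$; $Y^*\sim\prob_{\theta,\hatG}$ given $Y$; and $Y^\dagger\sim\prob_{\theta,G_n}$. Under $G$, a unit is seen to fail in $I_j=(j,j+1]$ with probability $\pi_j=q^j2^{-j-1}$. For any sample, let $N_j$ count the observed failures in $I_j$, and put
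\[
Z_j=(N_j-n\pi_j)/\sqrt{n\pi_j},\qquad j=1,\ldots,\nu.
\]
For $Y$, the vector $Z$ is asymptotically centered normal, with covariances $1(j=l)-\sqrt{\pi_j\pi_l}$. For $Y^\dagger$, the limit is shifted by $a\sqrt{\pi_j}$ in coordinate $j$.

The Kaplan--Meier factors $\hat q_j$ are successive binomial proportions. So the variables $\sqrt n(\hat q_j/q-1)$ are asymptotically independent centered normals, with variances $(1-q)/(2\pi_j)$. Under $\hatG$, the probability $\pi_j$ becomes $2^{-j-1}\prod_{i\le j}\hat q_i$. By the delta method, the unconditional limit of $Z$ for $Y^*$ is centered normal, with covariances
\[
1(j=l)-\sqrt{\pi_j\pi_l}+\frac{1-q}2\sqrt{\pi_j\pi_l}\sum_{i\le\min(j,l)}\pi_i^{-1}.
\]
As $q\to0$, the covariance matrices for $Y$ and $Y^*$ tend to the identity and to $3/2$ times the identity.

The standard normal distribution function satisfies $\Phi(0.99)>0.83$ and $\Phi(1.01/\sqrt{3/2})<0.80$. Choose $\nu$ large, then $q$ small, and then $a$ large. For large $n$, each of the following three events then has probability at least $1-\zeta$:
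\begin{itemize}
\item for $Y$, at least $0.83\nu$ of the $Z_j$ are at most $0.99$;
\item for $Y^*$, at most $0.80\nu$ of the $Z_j$ are at most $1.01$;
\item for $Y^\dagger$, at most $0.80\nu$ of the $Z_j$ are at most $1.01$.
\end{itemize}

\medskip\noindent\emph{Step 2: the model.}
Choose $b>100$ with $2\nu e^{-b/100}\le\zeta$. For large $n$, put
\[
\rho_j=\frac b{\pi_j\sqrt n},\qquad M_j=\bigl\lceil(1-\rho_j)^{-n\pi_j-\sqrt{n\pi_j}}\bigr\rceil.
\]
Split $I_j$ into $n^3$ equal cells. Independently of the samples, draw $M_j$ independent subsets of $I_j$, each including every cell independently with probability $\rho_j$. The model consists of the hazards
\[
\lambda\,1(t\notin A_1\cup\cdots\cup A_\nu),
\]
where each $A_j$ is either empty or one of the $M_j$ subsets. It contains $\theta$. Since $\log M_j\sim b\sqrt n$, we have $k_n=O(\sqrt n)$.

Call block $j$ \emph{open} for a sample if one of its $M_j$ subsets contains no observed failure. The failures occupy distinct cells with probability $1-O(1/n)$. Given such a sample, the number of failure-free subsets is binomial. Its mean is between one and two times $(1-\rho_j)^{\sqrt{n\pi_j}(Z_j-1)}$. This mean is at least $e^{b/100}$ if $Z_j\le0.99$, and at most $2e^{-b/100}$ if $Z_j>1.01$. So, except with conditional probability $\zeta$, all blocks of the first kind are open and none of the second kind is.

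\medskip\noindent\emph{Step 3: the likelihood.}
Let $|\cdot|$ denote length. By Hoeffding's inequality, except with probability $2n^3e^{-2n}\sum_jM_j\to0$, every drawn subset $A\subseteq I_j$ satisfies
\[
\sup_t\bigl||A\cap(0,t]|-\rho_j|I_j\cap(0,t]|\bigr|\le2/n.
\]
Setting the hazard to zero on $A$ makes the likelihood zero if $A$ contains an observed failure. Otherwise it raises the log-likelihood by
\[
\lambda\sum_i|A\cap(0,T_i]|=\rho_j\lambda\sum_i|I_j\cap(0,T_i]|+O(1)=b\sqrt n\,\{1+o_P(1)\},
\]
uniformly in $A$ and for each of the three samples. The likelihood factors over blocks, so
\[
-\log R(\theta)=b\sqrt n\,\{\text{number of open blocks}+o_P(1)\}.
\]
Let $E$ and $E'$ be the sets of samples on which $-\log R(\theta)$ exceeds $0.82\nu b\sqrt n$ and $0.81\nu b\sqrt n$, respectively. Averaged over the random subsets, for large $n$,
\[
\prob(Y\notin E)+\prob(Y^*\in E')+\prob(Y^\dagger\in E')\le7\zeta=\gamma^2/2.
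\]
Fix a realization of the subsets for which this inequality holds, and call the model $\Theta_n$.

\medskip\noindent\emph{Step 4: conclusion.}
If $y\in E$ and $\eta\le\sqrt n$, then $p_y^\eta(\theta;G')\le\prob_{\theta,G'}(E')$ for every $G'$, because $b>100$. By Markov's inequality, $\prob_{\theta,\hatG}(E')>\gamma$ has probability at most $\gamma/2$. This proves (a).

Likewise, $p^\eta_y(\theta;G_n)\le\gamma$ on $E$. The event $E\cap\{\tilde p_n>1/2\}$ has $\prob_{\theta,G}$-probability at least $1/2-\gamma-o(1)$. By contiguity, its $\prob_{\theta,G_n}$-probability cannot tend to zero along any subsequence. This proves (b). \qed

\section{Proof of Theorem~\ref{T:cov}}\label{A:cov}

Here constants may depend on $B$ and $\tau$. We may assume that $0<k_nx\le\eta^2$ and $x\le1/(2B)$.

First, \eqref{eq:max} also holds for independent, non-identically distributed data and functions $g(i,Y_i)$, with squared norms averaged over $i$. To see this, center each $g(i,\cdot)$, which at most doubles the bounds and bracket sizes. Draw $n$ indices with replacement. Attach $Y_i$ to the first draw of $i$, and independent copies to later draws. The resulting pairs are iid, and the conditional expectation of their sum given $Y$ is $\{1-(1-1/n)^n\}\sum_ig(i,Y_i)$. Jensen's inequality gives the claim.

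Fix $A\ni\theta$ and write $w=\phi_\vartheta-\phi_\theta$. Put $N_i(t)=1(X_i\le t)$ and $d\Lambda_i=1(X_i\ge t)e^{\phi_\theta(i,t)}dt$. The log-likelihood ratio is
\[
\sum_i\int_0^{C_i}\{w\,dN_i-(e^w-1)\,d\Lambda_i\}.
\]
Its mean is at most $-n\|w\|_n^2/c$. Its terms are bounded and inherit brackets from $w$. Apply \eqref{eq:max} and Markov's inequality on the shells $2^jK\delta_n<\|w\|_n\le2^{j+1}K\delta_n$, $j\ge0$. The maximizer $\hat w$ over $A$ then satisfies
\begin{equation}\label{eq:rate}
\prob(\|\hat w\|_n>K\delta_n)\le c/K,\qquad K\ge1.
\end{equation}

Use the same $X_i$ in both samples, and generate $C_i$ and $C_i'$ by applying the two quantile functions to a common uniform variable. Then $|C_i-C_i'|\le Bx$, and $\sigma_i(t)=1(t\le C_i')-1(t\le C_i)$ satisfies $\E|\sigma_i(t)|\le x$. Passing from $Y$ to $Y'$ changes the $i$th term by
\[
\Xi_i(w)=\int\sigma_i\{w\,dN_i-(e^w-1)\,d\Lambda_i\}.
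\]
For $v\ge0$, define $\mathcal K_iv=\E\{\int|\sigma_i|\,v\,d(N_i+\Lambda_i)\mid Y_i\}$. Since $\sigma_i$ is independent of $X_i$, we have $\E\mathcal K_iv\le cx\int v\,dt$.

We also have $\mathcal K_i1\le cx$. The $\Lambda_i$ part is at most $e^BBx$. For the $N_i$ part, given a failure at $t$, the probability that $C_i'<t$ is at most $x/\prob(C_i\ge t)\le2Bx$. Given censoring at $t$, the probability that $X_i\le t+Bx$ is at most $e^BBx$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:K}
\E(\mathcal K_iv)^2\le\E\{\mathcal K_i1\cdot\mathcal K_i(v^2)\}\le cx^2\int v^2dt.
\end{equation}

Let $m_i(w)=\E\{\Xi_i(w)\mid Y_i\}$. Then
\[
|m_i(w)|\le c\,\mathcal K_i|w|,\qquad
\E\{\Xi_i(w)^2\mid Y_i\}\le c\,\mathcal K_i(w^2),\qquad
|\E m_i(w)|\le cx\int w^2dt.
\]
The last bound holds because $\Lambda_i$ compensates $N_i$ and $|w-e^w+1|\le cw^2$. As $w$ ranges over a bracket $[w_1,w_2]$, both $m_i(w)$ and $\mathcal K_i(w^2)$ vary by at most $c\,\mathcal K_i(w_2-w_1)$. By \eqref{eq:K}, we may therefore apply \eqref{eq:max} to the classes $m_i(w)/x$ and $\mathcal K_i(w^2)/x$. This yields
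\[
\E\sup_{\|w\|_n\le K\delta_n}\Bigl\{\Bigl|\sum_im_i(w)\Bigr|+\sum_i\mathcal K_i(w^2)\Bigr\}\le cK^2k_nx.
\]

Given $Y$, the function $\hat w$ is fixed and the $\Xi_i(\hat w)$ are independent. With $W$ as in Appendix~\ref{A:couple}, $\log W(Y')-\log W(Y)\ge\sum_i\Xi_i(\hat w)$. Apply Markov's inequality to the conditional mean and Chebyshev's inequality to the remainder. Together with \eqref{eq:rate}, this gives
\[
\prob\{W(Y')<e^{-\eta/2}W(Y)\}\le c/K+cK^2k_nx/\eta^2.
\]
Take $K=(k_nx/\eta^2)^{-1/3}$. Since $G_i'(\{\tau\})\ge1/(2B)$, the same argument applies with the samples exchanged. Taking $A=\Theta_\psi$ and $A=\Theta$ completes the proof. \qed

\end{document}
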